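\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{remark}[propo]{Remark}
\newtheorem{theo}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Tn}{\widehat{\mathcal T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
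\newcommand{\dd}{\,\mathrm d}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}
\title{A spectral theorem with robust eigenvectors\\ for Gaussian symmetric tensors of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eigenvector of a real symmetric tensor is robust if it attracts the tensor power iteration. Some highly structured tensors, such as orthogonally decomposable and regular simplex tensors, are linear combinations of the powers of their robust eigenvectors. We prove that this property is typical. For each fixed order $d\ge3$, a standard Gaussian symmetric tensor in dimension $n$ has it with probability tending to one as $n\to\infty$. The decomposition is exact and needs at most $\binom{n+d-1}{d}$ terms. Its total weight is within a factor $1+o(1)$ of the nuclear norm, the least total weight of any decomposition. With probability tending to one, the robust eigenvectors also determine all the non-robust ones, and the nuclear norm is asymptotically the squared Frobenius norm divided by the spectral norm. The proof shows existence and does not give an efficient algorithm.
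\end{abstract}

\section{Introduction}
Symmetric tensors arise as higher moments in statistics, as interaction energies in physics and as homogeneous polynomials in algebraic geometry. Two sets of vectors are commonly used to describe such a tensor $\T$ of order $d$ and dimension $n$. The first consists of the unit vectors $\bv_k$ which generate a symmetric decomposition
\begin{equation}\label{eq:decomp}
\T=\sum_{k=1}^r\lambda_k\bv_k^{\otimes d},\qquad \lambda_k\in\R .
\end{equation}
The second consists of the eigenvectors of $\T$. Among these, the robust ones are distinguished numerically, because they attract the tensor power iteration. For matrices, the spectral theorem links the two sets. For $d\ge3$, one would like to know which tensors have a decomposition \eqref{eq:decomp} that is generated by their robust eigenvectors.

The basic examples are the orthogonally decomposable (odeco) tensors \cite{AGH14,Rob16}. Their robust eigenvectors are exactly their generators, and the total weight $\sum_k|\lambda_k|$ is the least possible. However, they form a family of dimension $O(n^2)$ in a space of dimension $D=\binom{n+d-1}{d}$. This has motivated a search for further classes. Oeding, Robeva and Sturmfels \cite{ORS16} studied tensors generated by tight frames. Muller, Robeva and Usevich \cite{MRU22} gave conditions under which equiangular generators are robust eigenvectors. Czapli\'nski, Raasch and Steinberg \cite{CRS22} described all real eigenvectors of regular simplex tensors, and Wang, Geng and Zhang \cite{WGZ23} showed that, apart from small exceptions, the robust ones are exactly the generators.

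Our starting point is \cite{CRS22}, where two concerns are raised. The odeco class is too small to describe generic data, and already a regular simplex tensor has repelling eigenvectors which the power iteration cannot find. For generic tensors, the closest result that we know is due to Draisma, Ottaviani and Tocino \cite{DOT18}. They proved that a general symmetric tensor lies in the span of the powers of its \emph{complex} eigenvectors. Their theorem gives no information on reality, on robustness or on the size of the weights. There are open sets of tensors whose eigenvectors are all real \cite{Koz18}, but for a Gaussian tensor only an exponentially small fraction of them are real \cite{ABC13,CS13}.

We show that in large dimension no special structure is needed. Fix $d\ge3$ and $\varepsilon>0$, and let $\T$ be a standard Gaussian symmetric tensor. Theorem \ref{theo:main} states that, with probability tending to one as $n\to\infty$, there is an exact decomposition \eqref{eq:decomp} in which every $\bv_k$ is a real, robust eigenvector of $\T$, and
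\begin{equation}\label{eq:intro}
r\le D,\qquad \sum_{k=1}^r|\lambda_k|\le(1+\varepsilon)\frac{\|\T\|^2}{\spn{\T}} .
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm and $\spn{\cdot}$ is the spectral norm. Every decomposition of every tensor has total weight at least $\|\T\|^2/\spn{\T}$. Thus the restriction to robust eigenvectors costs asymptotically nothing in weight, and \eqref{eq:intro} also gives the leading term of the nuclear norm of $\T$. If the bound on $r$ is dropped, the generators can be taken to be precisely all robust eigenvectors, as in the odeco case. Moreover, a unit vector $\bx$ is an eigenvector if and only if $\bx^{\otimes d}$ is a linear combination of the powers of the robust ones. Hence the attracting eigenvectors determine the repelling ones.

By scale invariance, these statements hold on all but a vanishing fraction of the unit sphere of symmetric tensors. They fail for $d=2$, since a generic matrix has only one robust eigenvector up to sign. We do not claim that the decomposition has minimal length or that it can be computed efficiently.

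The proof builds on the study of critical points of spherical spin glasses by Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC13} and on the second moment method of Subag \cite{Sub17}. These works show that there are exponentially many local maxima near the top energy level. Huang and Sellke \cite{HS23} obtained exponentially many nearly orthogonal near-maximizers for general mixed models. We need to control the values which all polynomials of degree $d$ take at the robust eigenvectors, including polynomials that depend on $\T$. For this we use Hermite expansions of Kac--Rice counts, as in \cite{KL97}. We also borrow from \cite{BHK19} the idea of truncating a likelihood ratio and expanding it into graphs. The graphs are estimated by iterating the noncommutative Khintchine inequality, as in \cite{HP93,BLNH25}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and states the results that we quote. In Section \ref{sec:eigenpairs} we construct a random measure on the robust eigenvectors and approximate it by an explicit polynomial density. In Section \ref{sec:moments} we show that a polynomial which is reduced modulo the eigenvector equations, and bounded on the support of this measure, is nearly constant. Section \ref{sec:decomp} derives the decomposition by duality.

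\section{Preliminaries and notation}\label{sec:prelim}
Throughout, $d\ge3$ is fixed and $n\to\infty$. Positive constants $c,C$ may depend on all fixed parameters, but not on $n$. An event holds \emph{with high probability} if its probability tends to one. The symbols $O_P$ and $o_P$ refer to bounds in probability. A deterministic quantity is \emph{negligible} if it is $O(n^{-s})$ for every $s$.

\subsection{Tensors and their norms}
Let $S^d(\R^n)$ be the $D$-dimensional space of symmetric tensors of order $d$, with the Frobenius inner product, and let $\Sym$ be the orthogonal projection onto it. We write $\sigma$ for the uniform probability measure on the unit sphere of $\R^n$. The \emph{spectral norm} is
\[
\spn{\T}:=\max_{\|\bx\|=1}|\langle\T,\bx^{\otimes d}\rangle| .
\]
By a theorem of Banach it equals the norm of $\T$ as a multilinear form, see \cite{FL18}. For matrices the same symbol denotes the operator norm. The \emph{nuclear norm} $\|\T\|_*$ is the minimum of $\sum_k|\lambda_k|$ over all decompositions \eqref{eq:decomp} with unit vectors $\bv_k$. Pairing \eqref{eq:decomp} with $\T$ gives
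\begin{equation}\label{eq:hoelder}
\|\T\|^2\le\spn{\T}\,\|\T\|_* .
\end{equation}

The trace $\tr$ contracts two modes of a symmetric tensor. Tensors of order $0$ and $1$ count as traceless. Each $\cS\in S^d(\R^n)$ is a sum of terms $\Sym(\cS_j\otimes\bI^{\otimes(d-j)/2})$ over $j=d,d-2,\dots$, with $\cS_j\in S^j(\R^n)$ traceless. The top term is $\cS_d=\Pi_0\cS$, where $\Pi_0$ is the orthogonal projection onto the traceless tensors.

\subsection{Eigenvectors and robustness}
For a unit vector $\bx$, put
\[
f(\bx):=\langle\T,\bx^{\otimes d}\rangle,\qquad \bg(\bx):=\T\cdot\bx^{d-1},
\]
where the dot denotes contraction. Let $\bH(\bx)$ be the compression of the matrix $(d-1)\T\cdot\bx^{d-2}$ to $\bx^\perp$. A unit vector $\bx$ is an \emph{eigenvector} with eigenvalue $\mu$ if $\bg(\bx)=\mu\bx$, and then $\mu=f(\bx)$. The power iteration map is $\varphi(\bx):=\bg(\bx)/\|\bg(\bx)\|$. At an eigenvector with $\mu\ne0$, its Jacobian has spectral radius
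\[
\rho(\varphi'(\bx))=\spn{\bH(\bx)}/|\mu|,
\]
see \cite{MRU22,CRS22}. We call $\bx$ \emph{robust} if this number is less than one. The iteration then converges to $\bx$, up to sign, from all nearby starting points. Robust eigenvectors are isolated points of a real algebraic set, so there are finitely many of them.

For a matrix $\bA$, let $\bA\circ\T\in S^d(\R^n)$ be the tensor of the form $\bx\mapsto\langle\bA\bx,\T\cdot\bx^{d-1}\rangle$. For $\cS\in S^d(\R^n)$ we have
\begin{equation}\label{eq:action}
\langle\bA\circ\T,\cS\rangle=\sum_{i,j}A_{ij}\langle\T\cdot\be_i,\cS\cdot\be_j\rangle .
\end{equation}
Following \cite{DOT18}, the \emph{critical space} of $\T$ is the orthogonal complement of $\{\bA\circ\T:\bA^\top=-\bA\}$. A unit vector $\bx$ is an eigenvector if and only if $\langle\bA\bx,\bg(\bx)\rangle=0$ for all skew-symmetric $\bA$, that is, if and only if $\bx^{\otimes d}$ lies in the critical space.

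\subsection{Gaussian tensors}
From now on, $\T$ is a standard Gaussian vector in $S^d(\R^n)$. Equivalently, it is the symmetrization of a tensor with independent standard normal entries. Clearly $\|\T\|^2=(1+o_P(1))D$. Define
\begin{gather*}
E_\infty:=2\sqrt{\frac{d-1}{d}},\qquad
\Omega(s):=\frac1{2\pi}\int_{-2}^2\log|s-t|\,\sqrt{4-t^2}\dd t,\\
\Theta(u):=\frac12+\frac12\log(d-1)-\frac{u^2}2+\Omega\Big(u\sqrt{\tfrac d{d-1}}\Big).
\end{gather*}
We quote the following from \cite{ABC13}, see also \cite[Section 1 and Theorem 10]{Sub17}. The even function $\Theta$ has a unique positive zero $E_0=E_0(d)$, it is positive on $(-E_0,E_0)$, we have $E_0>E_\infty$, and
\begin{equation}\label{eq:groundstate}
\spn{\T}=(E_0+o_P(1))\sqrt n .
\end{equation}
Since $\Omega(s)\le s^2/4-1/2$, see \cite[(2.4)]{Sub17}, it follows that
\begin{equation}\label{eq:ustar}
E_0^2\le u_*^2:=\frac{2(d-1)\log(d-1)}{d-2}.
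\end{equation}

\subsection{Wick products and three inequalities}
If $F$ is a homogeneous polynomial of degree $q$ in $\T$, its \emph{Wick product} $\wick{F}$ is its orthogonal projection onto the $q$-th Wiener chaos. In orthonormal coordinates, each monomial $Z^\alpha$ is replaced by the monic Hermite polynomial $\mathrm{He}_\alpha(Z)$. This operation commutes with differentiation. We use the product formula \cite[Theorem 3.15]{Jan97}. It expresses a product of several Wick products of linear forms as a sum over all partial matchings which only pair forms from different factors. Each matched pair contributes its covariance, and the unmatched forms contribute their joint Wick product.

We also need three classical inequalities. Let $p\ge2$ be an even integer.
\begin{enumerate}[(a)]
\item (Maurey--Pisier, \cite[Theorem 2.2]{Pis86}.) If $F$ is a polynomial in $\T$ with values in a normed space, $\E F=0$, and $\T'$ is an independent copy of $\T$, then $\E\|F(\T)\|^p\le(\pi/2)^p\,\E\|F'(\T)\T'\|^p$.
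\item (Noncommutative Khintchine, \cite[Section 9.8]{Pis03}.) Let $\|\cdot\|_p$ be the Schatten norm, and let the $Z_\alpha$ be independent and standard normal. Then $(\E\|\sum_\alpha Z_\alpha\bA_\alpha\|_p^p)^{1/p}$ is at most $C\sqrt p$ times the sum of the Schatten norms of the block row and of the block column formed by the matrices $\bA_\alpha$.
\item (Bernstein--Zygmund.) A trigonometric polynomial $h$ of degree at most $d$ satisfies $\|h'\|_{L^p}\le d\|h\|_{L^p}$. The same holds in $L^\infty$.
\end{enumerate}

\section{Robust eigenpairs of Gaussian tensors}\label{sec:eigenpairs}
In this section and the next, we fix real numbers $u$ and $\tau>0$ with $E_\infty+\tau<|u|<E_0$. We put
\[
\mu:=u\sqrt n,\qquad \delta:=e^{-\sqrt n},\qquad I:=[\mu,\mu+\delta].
\]

\subsection{A measure on the robust eigenvectors}
For a unit vector $\bx$, let $\Pi_{\bx}$ be the orthogonal projection onto the space
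\[
J_{\bx}:=\{\Sym(\bx^{\otimes(d-1)}\otimes\bz):\bz\in\R^n\}.
\]
An orthonormal basis of $J_\bx$ consists of $\bx^{\otimes d}$ and the tensors $\sqrt d\,\Sym(\bx^{\otimes(d-1)}\otimes\bz)$, where $\bz$ runs through an orthonormal basis of $\bx^\perp$. The coordinates of $\Pi_\bx\T$ in this basis are $f(\bx)$ and those of
\[
\boldsymbol\xi(\bx):=\sqrt d\,\big(\bg(\bx)-f(\bx)\bx\big)\in\bx^\perp .
\]
Hence $\bx$ is an eigenvector with eigenvalue $a$ if and only if $\Pi_\bx\T=a\bx^{\otimes d}$, and
\begin{equation}\label{eq:jetnorm}
\|\Pi_\bx\T\|^2=d\|\bg(\bx)\|^2-(d-1)f(\bx)^2 .
\end{equation}
The matrix $\bH(\bx)$ is independent of $\Pi_\bx\T$. It is distributed like $\sqrt{(d-1)/d}\,\mathbf W$, where $\mathbf W$ is a GOE matrix of size $n-1$ with off-diagonal variance one. At a zero $\bx$, the derivative of $\boldsymbol\xi$ along the sphere has absolute determinant
\[
\Delta(\bx):=\big|\det\big(\sqrt d\,(\bH(\bx)-f(\bx)\bI)\big)\big| .
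\]

Let $\gamma$ be the standard normal distribution, and let $\gamma_I$ be $\gamma$ conditioned on $I$. Put $Z_n:=\omega_n(2\pi)^{-(n-1)/2}\gamma(I)$, where $\omega_n=2\pi^{n/2}/\Gamma(n/2)$ is the area of the unit sphere. Let $\cV_u$ be the set of eigenvectors $\bx$ with eigenvalue in $I$ such that
\begin{equation}\label{eq:admissible}
\spn{\bH(\bx)}\le(E_\infty+\tau)\sqrt n,\quad
Z_n\Delta(\bx)\ge e^{n\Theta(u)/2},\quad
\spn{\T}\le(2E_0+3)\sqrt n .
\end{equation}
For large $n$, all elements of $\cV_u$ are robust. Our main object is the random measure
\[
\nu:=\sum_{\bx\in\cV_u}\frac{1}{Z_n\Delta(\bx)}\,\delta_\bx .
\]
Its weights cancel the determinant in the Kac--Rice formula \cite[Chapter 6]{AW09}. As $\T$ is finite-dimensional, that formula is an instance of the coarea formula, and it holds for arbitrary nonnegative measurable weights. It gives
\begin{equation}\label{eq:KR}
\E\int F(\T,\bx)\dd\nu(\bx)
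=\iint\E\big[F(\T,\bx)\mathbf 1_{\bx\in\cV_u}\,\big|\,\Pi_\bx\T=a\bx^{\otimes d}\big]\dd\gamma_I(a)\dd\sigma(\bx)
\end{equation}
for nonnegative or integrable $F$. In particular, the expected mass of $\nu$ is at most one.

\begin{lemma}\label{lemma:admissible}
There are $c,\eta>0$ such that the following holds for large $n$.
\begin{enumerate}[(i)]
\item If $\bx,\by\in\cV_u$ and $|\langle\bx,\by\rangle|>1-\eta$, then $\by=\pm\bx$.
\item For each unit vector $\bx$ and each $a\in I$, the conditional probability of $\bx\notin\cV_u$, given $\Pi_\bx\T=a\bx^{\otimes d}$, is at most $e^{-cn}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a unit vector $\bz\perp\bx$, let $h(\theta):=f(\bx\cos\theta+\bz\sin\theta)$. Then $h'(0)=0$ and $|h''(0)|=d\,|\langle\bH(\bx)\bz,\bz\rangle-f(\bx)|\ge c\sqrt n$. By inequality (c) and \eqref{eq:admissible}, we have $|h'''|\le C\sqrt n$. Hence $h'$ has no further zero in a neighbourhood of $0$ whose size does not depend on $n$ or $\bz$. Since $\by$ and $-\by$ are critical points of $f$ on the sphere, the claim follows.

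(ii) Conditionally, $\T$ is distributed like $\T'-\Pi_\bx\T'+a\bx^{\otimes d}$ with a standard Gaussian $\T'$. By \eqref{eq:groundstate} and Gaussian concentration, $\spn{\T'}\le(E_0+1)\sqrt n$ and $\|\Pi_\bx\T'\|\le2\sqrt n$ outside an event of exponentially small probability. This gives the third condition in \eqref{eq:admissible}.

The norm of $\mathbf W/\sqrt n$ converges to $2$, and the average of a Lipschitz function over its eigenvalues converges to the integral against the semicircle law. In both cases a fixed deviation has exponentially small probability \cite[Chapter 2]{AGZ10}. The first fact gives the first condition. Under that condition, the spectrum of $\mathbf W/\sqrt n$ has distance at least $c$ from $s:=u\sqrt{d/(d-1)}$. So the second fact gives, again outside an exponentially unlikely event,
\[
\log\Delta(\bx)\ge\frac{n-1}2\log\big((d-1)n\big)+n\Omega(s)-\frac n4\Theta(u).
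\]
By Stirling's formula, $\log Z_n=\frac n2(1-\log n-u^2)+o(n)$. Adding the two expressions yields the second condition.
\end{proof}

\subsection{The two-point kernel}
Let $L_q(\bx)$ be the Wick product of the homogeneous part of degree $q$ in $\T$ of
\begin{equation}\label{eq:generating}
\exp\Big(\mu f(\bx)-\frac12\|\Pi_\bx\T\|^2\Big),
\end{equation}
and put $L_{\le Q}:=\sum_{q\le Q}L_q$. If $Z\in\R^n$ is the coordinate vector of $\Pi_\bx\T$, the generating function of the Hermite polynomials shows that
\[
L_q(\bx)=\sum_{|\alpha|=q}\frac{\mathrm{He}_\alpha(\mu\be_1)\,\mathrm{He}_\alpha(Z)}{\alpha!}.
\]
By orthogonality, every polynomial $F$ in $\T$ of degree at most $Q$ therefore satisfies
\begin{equation}\label{eq:reproducing}
\E\big[F\,\big|\,\Pi_\bx\T=\mu\bx^{\otimes d}\big]=\E\big[F\,L_{\le Q}(\bx)\big].
\end{equation}

Now let $\bx,\by$ be unit vectors with $R:=\langle\bx,\by\rangle\in(-1,1)$. As bases of $\bx^\perp$ and $\by^\perp$ we take the normalizations of $\by-R\bx$ and $\bx-R\by$, respectively, followed by a common basis of $\{\bx,\by\}^\perp$. A direct computation of inner products shows that the cross-covariance matrix of $\Pi_\bx\T$ and $\Pi_\by\T$ is $\bB\oplus R^{d-1}\bI_{n-2}$, where
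\[
\bB=\begin{pmatrix}
R^d&\sqrt{d(1-R^2)}\,R^{d-1}\\
\sqrt{d(1-R^2)}\,R^{d-1}&(d-1)R^{d-2}(1-R^2)-R^d
\end{pmatrix}.
\]
A nonzero form of degree $d\ge3$ cannot be divisible by the $(d-1)$-th powers of two independent linear forms. Hence $J_\bx\cap J_\by=\{0\}$ and $\spn{\bB}<1$.

Put $K_q(R):=\E[L_q(\bx)L_q(\by)]$. We diagonalize $\bB$ and apply Mehler's formula
\[
\sum_{q\ge0}\frac{t^q\,\mathrm{He}_q(a)^2}{q!}=\frac{e^{a^2t/(1+t)}}{\sqrt{1-t^2}}
\]
in each coordinate. This shows that $K_q(R)$ is the $q$-th Taylor coefficient at $\zeta=0$ of
\begin{equation}\label{eq:kernel}
K(R,\zeta):=\frac{\exp\big(nu^2\langle\be_1,\zeta\bB(\bI+\zeta\bB)^{-1}\be_1\rangle\big)}{(1-\zeta^2R^{2d-2})^{(n-2)/2}\,\det(\bI-\zeta^2\bB^2)^{1/2}} .
\end{equation}
Moreover, $K(R,1)$ is the joint density of $(\Pi_\bx\T,\Pi_\by\T)$ at $(\mu\bx^{\otimes d},\mu\by^{\otimes d})$, divided by the product of the two marginal densities.

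Part (i) of the next lemma is a form of \cite[Lemma 7]{Sub17}. We include a short proof.

\begin{lemma}\label{lemma:kernel}
Let $\eta>0$ and $Q\in\mathbb N$ be fixed, and let $n$ be large.
\begin{enumerate}[(i)]
\item If $|R|\le1-\eta$, then $(1-R^2)^{(n-3)/2}K(R,1)\le Ce^{-cnR^2}$.
\item If $|R|\le n^{-2/5}$, then $K(R,1)\le C$ and $\big|K(R,1)-\sum_{q\le Q}K_q(R)\big|\le Cn^{-Q/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $m:=d-1$, $w:=R^{d-2}$ and $s:=1+R^2+\dots+R^{2m-2}\in[1+R^2,m]$. We have $\det\bB=-R^{2m}$ and $\det(\bI+\bB)=(1-R^2)(s+mw)>0$. Therefore
\[
\beta:=\langle\be_1,\bB(\bI+\bB)^{-1}\be_1\rangle
=\frac{R^d-R^{2m}}{(1-R^2)(s+mw)}=\frac{(s-1)w}{(1+w)(s+mw)} .
\]
If $w\le0$, then $\beta\le0$. If $w>0$, we use $1+w\ge2\sqrt w$ and $s+mw\ge2\sqrt{smw}$. Since $(s-1)/(\sqrt s\log s)$ is increasing for $s>1$, this gives
\[
\beta\le\frac{s-1}{4\sqrt{ms}}\le\frac{(m-1)\log s}{4m\log m}=\frac{\log s}{2u_*^2}.
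\]
For $|R|\le1-\eta$, the left-hand side in (i) is at most $C\exp(nu^2\beta-\frac n2\log s)$. The claim follows because $u^2<u_*^2$ by \eqref{eq:ustar}.

(ii) Let $\zeta\in\mathbb C$ with $|\zeta|\le n^{1/5}$. Since $d\ge3$, we have
\[
\spn{\zeta\bB}\le Cn^{-1/5},\qquad n|\zeta||R|^d\le1,\qquad n|\zeta|^2R^{2d-2}\le n^{-1/5}.
\]
Furthermore, $\|\bB\be_1\|\le C|R|^{d-1}$ and
\[
\langle\be_1,\zeta\bB(\bI+\zeta\bB)^{-1}\be_1\rangle
=\zeta R^d-\zeta^2(\bB\be_1)^\top(\bI+\zeta\bB)^{-1}\bB\be_1=O(1/n).
\]
Thus $K(R,\cdot)$ is holomorphic and bounded by a constant on this disc. Cauchy's estimate gives $|K_q(R)|\le Cn^{-q/5}$ for all $q$.
\end{proof}

\subsection{Approximation by a polynomial density}
\begin{propo}\label{propo:approx}
Let $Q\in\mathbb N$ be fixed. For large $n$, every deterministic measurable function $\psi$ on the unit sphere with $|\psi|\le1$ satisfies
\[
\E\Big(\int\psi\dd\nu-\int\psi L_{\le Q}\dd\sigma\Big)^2\le Cn^{-Q/5}.
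\]
\end{propo}
\begin{proof}
By linearity we may assume that $0\le\psi\le1$. Put $Y:=\int\psi\dd\nu$ and $X:=\int\psi L_{\le Q}\dd\sigma$. Both $X$ and $L_{\le Q}(\bx)$ are polynomials of degree at most $Q$ in the coordinates of $\T$, with coefficients bounded by $n^C$. Hence the following quantities are bounded by a power of $n$, uniformly in $\bx$, $R$ and $a\in I$:
\[
|K_q(R)|\quad(q\le Q),\qquad
\E[X^2\,|\,\Pi_\bx\T=a\bx^{\otimes d}],\qquad
\Big|\frac{\partial}{\partial a}\E[X\,|\,\Pi_\bx\T=a\bx^{\otimes d}]\Big| .
\]
Apply \eqref{eq:KR} to $F=\psi X$. By Lemma \ref{lemma:admissible}(ii) and the Cauchy--Schwarz inequality, omitting the indicator causes a negligible error. So does replacing $a$ by $\mu$. By \eqref{eq:reproducing}, it follows that $\E[YX]-\E X^2$ is negligible. It therefore suffices to prove that
\begin{equation}\label{eq:secondmoment}
\E Y^2\le\E X^2+Cn^{-Q/5}.
\end{equation}

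Write $Y^2$ as a sum over pairs $\bx,\by\in\cV_u$, and let $R=\langle\bx,\by\rangle$. Each atom of $\nu$ has mass at most $e^{-n\Theta(u)/2}$. By Lemma \ref{lemma:admissible}(i), the pairs with $|R|>1-\eta$ thus contribute at most $2e^{-n\Theta(u)/2}$ to $\E Y^2$.

To the remaining pairs we apply the Kac--Rice formula for the nondegenerate field $(\boldsymbol\xi(\bx),\boldsymbol\xi(\by))$. Its Jacobian $\Delta(\bx)\Delta(\by)$ cancels against the weights. As $\psi\ge0$, we may drop the conditions \eqref{eq:admissible} for an upper bound. What is left is the integral of $\psi(\bx)\psi(\by)$ times the density ratio of $(\Pi_\bx\T,\Pi_\by\T)$ at $(a\bx^{\otimes d},b\by^{\otimes d})$, averaged over $a,b\sim\gamma_I$. The logarithm of this ratio depends on $(a,b)$ through a quadratic form whose coefficients are bounded for $|R|\le1-\eta$. So these pairs contribute at most
\[
(1+C\sqrt n\,\delta)\iint_{|R|\le1-\eta}\psi(\bx)\psi(\by)K(R,1)\dd\sigma(\bx)\dd\sigma(\by).
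\]
On the other hand, distinct chaoses are orthogonal, so that
\[
\E X^2=\iint\psi(\bx)\psi(\by)\sum_{q\le Q}K_q(R)\dd\sigma(\bx)\dd\sigma(\by).
\]
Under $\sigma\otimes\sigma$, the density of $R$ is at most $C\sqrt n(1-R^2)^{(n-3)/2}$. The region $|R|>n^{-2/5}$ is therefore negligible in both integrals, by Lemma \ref{lemma:kernel}(i) and by the polynomial bound on $K_q$. On the complementary region, Lemma \ref{lemma:kernel}(ii) gives \eqref{eq:secondmoment}.
\end{proof}

\section{Moment analysis}\label{sec:moments}
We now compute the moments of polynomials under $\nu$, uniformly over polynomials that may depend on $\T$. Some restriction is needed, since $\langle\bA\bx,\bg(\bx)\rangle$ vanishes at all eigenvectors if $\bA$ is skew-symmetric.

Let $\mathcal P$ be the space of tuples $P=(P_0,\dots,P_d)$ of traceless tensors $P_j\in S^j(\R^n)$. We identify $P$ with a polynomial and define
\[
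P(\by):=\sum_{j=0}^d\langle P_j,\by^{\otimes j}\rangle,\qquad
\|P\|^2:=\sum_{j=0}^d\|P_j\|^2,\qquad P^+:=P-P_0 .
\]
A traceless symmetric tensor of order $j\le d$ is called \emph{reduced} if $j\le d-2$, or if its contraction with $\T$ along $d-1$ modes vanishes. We call $P\in\mathcal P$ reduced if all $P_j$ are. The convenient scaling is
\[
\by:=\sqrt n\,\bx,\qquad \Tn:=n^{-(d-1)/2}\,\T .
\]

\subsection{Tensor networks}
A \emph{network} $\Gamma$ is a finite multigraph, with loops allowed, which has two kinds of vertices. Each \emph{inner} vertex has degree $d$ and carries $\Tn$. Each \emph{outer} vertex has some degree $j\le d$ and carries a tensor from $S^j(\R^n)$. Each edge stands for the contraction of two modes.

A \emph{cluster} $\cC$ is a connected component of the subgraph on the inner vertices. Its \emph{legs} are the edges which join it to outer vertices, and those vertices are its \emph{neighbours}. Let $\chi(\cC)\le1$ be the number of its vertices minus the number of its internal edges. Thus $\chi=1$ exactly for trees. A cluster with $q$ vertices has
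\begin{equation}\label{eq:legs}
\ell=q(d-2)+2\chi
\end{equation}
legs. Contracting its internal edges gives a tensor $\cC(\Tn)$ of order $\ell$, which is homogeneous of degree $q$ in $\T$.

\begin{lemma}\label{lemma:cluster}
Let $\cC$ be a fixed cluster and $\varepsilon>0$.
\begin{enumerate}[(i)]
\item We have $\|\wick{\cC(\Tn)}\|=O_P(n^{\chi/2})$.
\item Split the legs into row legs and column legs. Suppose that there are $\kappa$ edge-disjoint paths, each starting with a row leg and ending with a column leg. Then the matrix $\wick{\cC(\Tn)}$ has operator norm $O_P(n^{(\chi-\kappa)/2+\varepsilon})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that for every even $p\ge2$,
\begin{equation}\label{eq:schatten}
\big(\E\|\wick{\cC(\Tn)}\|_p^p\big)^{1/p}\le C_p\,n^{(\chi-\kappa)/2+\kappa/p}.
\end{equation}
Then (i) is the case $p=2$, and (ii) follows by taking $p$ large.

Wick products of positive degree are centred, and Wick ordering commutes with differentiation. So we can apply inequality (a) $q$ times. Up to a constant factor, this replaces the Wick product by the ordinary contraction with independent copies of $\Tn$ at the $q$ vertices. Each copy of $\T$ is an average of mode permutations of a tensor with independent standard normal entries. By the triangle inequality we may use such unsymmetrized tensors instead.

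Next apply inequality (b) once for each vertex. We obtain $2^q$ deterministic matrices, one for each assignment of the vertices to the row side or the column side. Apart from the factor $n^{-q(d-1)/2}$, such a matrix is a Kronecker product over the $e=(qd+\ell)/2$ internal edges and legs. An edge whose ends lie on different sides contributes the matrix $\bI_n$, of Schatten norm $n^{1/p}$. Any other edge contributes $\bI_n$ written as a row or column vector, of norm $n^{1/2}$. At least $\kappa$ edges are of the first kind. Since $e-q(d-1)=\chi$ by \eqref{eq:legs}, we obtain \eqref{eq:schatten}.
\end{proof}

We attach two values to a network. For $V(\Gamma)$, we take the joint Wick product of all inner vertices and contract all edges. For $V^\circ(\Gamma)$, we replace each cluster separately by $\wick{\cC(\Tn)}$ and then contract. In both cases the outer tensors are treated as parameters when Wick products are formed. Thus $V$ and $V^\circ$ are random multilinear forms, which we may evaluate at tensors depending on $\T$. We call $\Gamma$ \emph{local} if each of its clusters has $\chi=0$ and exactly one neighbour.

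\begin{lemma}\label{lemma:network}
Let $\Gamma$ be a fixed network and $\varepsilon>0$. The following bounds hold uniformly over all reduced outer tensors of norm at most one.
\begin{enumerate}[(i)]
\item $V^\circ(\Gamma)=O_P(n^\varepsilon)$ and $V(\Gamma)=V^\circ(\Gamma)+O_P(n^{-1/2+\varepsilon})$.
\item If $\Gamma$ is not local, then $V(\Gamma)=O_P(n^{-1/2+\varepsilon})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\varepsilon$ is arbitrary, we do not distinguish it from its constant multiples. A loop at an outer vertex makes both values zero, because the outer tensors are traceless. Assume that there is no such loop.

Arrange the outer vertices and the clusters in a linear order. View each of them as a linear map from the edges leading to earlier objects to the edges leading to later objects. Then $V^\circ(\Gamma)$ is a composition of these maps, each tensored with an identity. Hence $|V^\circ(\Gamma)|$ is at most the product of their operator norms, and each outer vertex contributes a factor of at most one.

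Given any order of the outer vertices, we insert the clusters as follows.
\begin{itemize}
\item A cluster with at least two neighbours is placed between its first and its last neighbour. By Lemma \ref{lemma:cluster}(ii) with $\kappa=1$, its factor is $O_P(n^{(\chi-1)/2+\varepsilon})$.
\item A cluster with at most one neighbour is placed anywhere, and its factor is $O_P(n^{\chi/2})$. If such a cluster is a tree, then $\ell\le d$ and \eqref{eq:legs} force $q=1$. In that case $\Tn$ is fully contracted with a reduced tensor, and $V^\circ(\Gamma)=0$.
\end{itemize}

(i) These rules give $V^\circ(\Gamma)=O_P(n^\varepsilon)$. For the second bound we use induction on the number of inner vertices. By the product formula, $V^\circ(\Gamma)-V(\Gamma)$ is a sum over the nonempty partial matchings of inner vertices from different clusters. The covariance of $\Tn$ is $n^{-(d-1)}\Sym$. So a matched pair contributes a factor $n^{-(d-1)}$, its two vertices are deleted, and their half-edges are spliced along a bijection, over which we average.

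A matching with $m$ pairs thus yields an average of terms $n^{\lambda-m(d-1)}V(\Gamma')$. Here $\Gamma'$ has fewer inner vertices, and $\lambda$ is the number of closed circles without vertices which the splicing creates. Matched vertices are not adjacent, so each circle uses at least two of the $md$ splices. Hence $\lambda-m(d-1)\le-m(d-2)/2\le-1/2$. By induction $V(\Gamma')=O_P(n^\varepsilon)$, and (i) follows.

(ii) By (i), it suffices to bound either of the two values. We distinguish five cases. In each of them we assume that no earlier case applies.

\emph{Case 1: an inner vertex $v$ has at least $d-1$ edges to one outer vertex.} Apply the product formula to $v$ and the joint Wick product of the other inner vertices. The ordinary product of these two factors contracts to zero, because the outer tensor is reduced. So $-V(\Gamma)$ is the sum of the terms in which $v$ is matched with another inner vertex. At most one circle is created, since $d-1$ edges of $v$ end at an outer vertex. By (i), we get $V(\Gamma)=O_P(n^{2-d+\varepsilon})$.

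\emph{Case 2: no cluster is a tree.} By \eqref{eq:legs}, a cluster with $\chi=0$ has a neighbour. As $\Gamma$ is not local, some cluster has $\chi<0$, or it has $\chi=0$ and at least two neighbours. Its factor above is $O_P(n^{-1/2+\varepsilon})$.

\emph{Case 3: some cluster is a tree with at least two vertices.} Take two of its leaves. Each has $d-1$ legs, so it is adjacent to a pair of distinct outer vertices. Split the outer vertices into two groups so that both pairs are separated. This is possible because a graph with two edges is bipartite. Put one group before the cluster and the other after it. Lemma \ref{lemma:cluster}(ii) applies with $\kappa=2$ and gives the factor $O_P(n^{-1/2+\varepsilon})$. The other clusters are inserted as before.

\emph{Case 4: $d\ge4$, and some cluster is a single vertex with $d$ legs.} Each neighbour receives at most $d-2$ legs. If one of them receives at least two, let it alone form the first group. Otherwise let any two neighbours form the first group. There are then at least two legs on each side, and we conclude as in Case 3.

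\emph{Case 5: $d=3$, and every tree cluster is a single vertex with three distinct neighbours.} Choose one such cluster and two of its neighbours, with tensors $P$ and $P'$. Contract all edges among these three vertices. The result has the form
\[
F_{k,\alpha,\beta}=\sum_{i,j,\iota}\Tn_{ijk}\,P_{i\iota\alpha}\,P'_{j\iota\beta}
\]
with possibly empty multi-indices $\iota,\alpha,\beta$. For fixed $\alpha,\beta$, the Cauchy--Schwarz inequality gives
\[
\|F_{\cdot,\alpha,\beta}\|\le\spn{\Tn}\sum_\iota\|P_{\cdot\iota\alpha}\|\,\|P'_{\cdot\iota\beta}\|
\le\spn{\Tn}\,\|P_{\cdot\cdot\alpha}\|\,\|P'_{\cdot\cdot\beta}\| .
\]
Hence $\|F\|\le\spn{\Tn}=O_P(n^{-1/2})$ by \eqref{eq:groundstate}. Now treat $F$ as a single outer vertex. Every other tree cluster still has at least two neighbours and contributes $O_P(n^\varepsilon)$. The remaining clusters have Frobenius norm $O_P(1)$. Thus $V^\circ(\Gamma)=O_P(n^{-1/2+\varepsilon})$.
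\end{proof}

\subsection{Moments of reduced polynomials}
The local networks can be absorbed into a linear change of the polynomial. Below, $\E_\bz$ denotes expectation over a standard Gaussian vector $\bz\in\R^n$, with $\T$ fixed.

\begin{propo}\label{propo:moments}
There is a random linear bijection $U:\mathcal P\to\mathcal P$ which fixes the constants, such that $U$ and $U^{-1}$ have norm $O_P(1)$ and, for every fixed $k\ge1$,
\[
\sup_{P\text{ reduced},\ \|P\|\le1}\Big|\int P(\sqrt n\,\bx)^k\dd\nu(\bx)-\E_\bz\big[(UP)(\bz)^k\big]\Big|=o_P(1).
\]
In particular, the total mass of $\nu$ is $1+o_P(1)$.
\end{propo}
\begin{proof}
Put $F_1(\by):=\langle\Tn,\by^{\otimes d}\rangle$ and $F_2(\by):=\|\Tn\cdot\by^{d-1}\|^2$. We draw $F_1$ as one inner vertex with $d$ free half-edges. We draw $F_2$ as two adjacent inner vertices with $2d-2$ free half-edges.

We define $U$ on a traceless tensor $P_j$ as follows. Take $a$ labelled copies of $F_1$ and $b$ labelled copies of $F_2$. Pair each of their free half-edges with another such half-edge or with a half-edge of $P_j$, in such a way that every resulting cluster has $\chi=0$. Replace each cluster by $\wick{\cC(\Tn)}$ and contract. By \eqref{eq:legs}, the result has order $j-(a+2b)(d-2)$. It is symmetric and traceless, since all its modes are modes of $P_j$. Let $UP_j$ be the sum of these tensors over all $a,b\ge0$ and all such pairings, with the coefficients
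\[
\frac{u^a(-d/2)^b}{a!\,b!}.
\]
Only terms with $a+2b\le d$ occur, and the term $a=b=0$ is $P_j$. So $U$ is the identity plus a map which strictly lowers the order. That map has norm $O_P(1)$ by Lemma \ref{lemma:cluster}(i). A finite Neumann series shows that $U^{-1}$ has norm $O_P(1)$ as well.

Fix $k$. If $\|P\|\le1$, then $P(\sqrt n\,\bx)^k$ is a combination of the at most $(n+1)^{kd}$ monomials in $\bx$ of degree at most $kd$. Its coefficients are bounded by a power of $n$ that depends only on $k$ and $d$. Apply Proposition \ref{propo:approx} to each monomial, with a sufficiently large constant $Q\ge kd$. We obtain, uniformly in $\|P\|\le1$,
\[
\int P(\sqrt n\,\bx)^k\dd\nu(\bx)=\int P(\sqrt n\,\bx)^kL_{\le Q}(\bx)\dd\sigma(\bx)+o_P(1).
\]
By \eqref{eq:jetnorm}, the exponent in \eqref{eq:generating} equals $uF_1-\frac d2F_2+\frac{d-1}{2n}F_1^2$. Therefore
\[
L_{\le Q}=\sum_{a+2b+2l\le Q}\frac{u^a(-d/2)^b}{a!\,b!\,l!}\Big(\frac{d-1}{2n}\Big)^l\,\wick{F_1^{a+2l}F_2^b}.
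\]
The moments of $\by$ of order $2m$ under $\sigma$ are those of $\bz$, multiplied by
\[
\frac{n^m}{n(n+2)\cdots(n+2m-2)}=1+O(1/n),
\]
and the odd moments vanish. Gaussian moments are sums over pairings. Hence $\int P^kL_{\le Q}\dd\sigma$ is a linear combination of a bounded number of values $V(\Gamma)$, where $\Gamma$ has $k$ outer vertices carrying components of $P$.

We apply Lemma \ref{lemma:network}. At a total cost of $o_P(1)$, we may drop the terms with $l\ge1$, drop the factors $1+O(1/n)$, keep only the local networks, and replace $V$ by $V^\circ$.

A pairing which produces a local network is specified by three choices. First, each copy of $F_1$ and $F_2$ is assigned to one of the $k$ outer vertices. Second, at each outer vertex one chooses a pairing as in the definition of $U$. Third, the unused half-edges of the outer vertices are paired with each other. The multinomial coefficients from the first choice turn $1/(a!\,b!)$ into $\prod_{i=1}^k1/(a_i!\,b_i!)$. No term is lost by truncation, since $Q\ge kd$. The second choice then produces $UP$ at each outer vertex, and the sum over the third choice is $\E_\bz[(UP)(\bz)^k]$. The last assertion is the case $P=1$.
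\end{proof}

A nonconstant polynomial of a Gaussian vector is unbounded. The next result transfers a quantitative form of this fact to the finite set $\cV_u$.

\begin{propo}\label{propo:flat}
For every $\varepsilon>0$, the following holds with high probability. The set $\cV_u$ is nonempty, and each reduced $P\in\mathcal P$ satisfies
\[
\|P^+\|\le\varepsilon M,\qquad |P_0|\le(1+\varepsilon)M,\qquad\text{where } M:=\max_{\bx\in\cV_u}|P(\sqrt n\,\bx)| .
\]
\end{propo}
\begin{proof}
Let $\theta>0$. Choose $A\ge1$ such that, for large $n$, the norms of $U$ and $U^{-1}$ are at most $A$ with probability at least $1-\theta$. We work on this event and put $F:=UP$. Since $U$ fixes the constants,
\begin{equation}\label{eq:triangular}
\|P\|\le A\|F\|,\qquad\|P^+\|\le A\|F^+\|,\qquad|F_0-P_0|\le A\|P^+\| .
\end{equation}
The components of $F$ are traceless, so the $j$-th one lies in the $j$-th chaos of $\bz$ and has second moment $j!\,\|F_j\|^2$. Therefore
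\[
\E_\bz F=F_0,\qquad \E_\bz F^2\ge\|F\|^2,\qquad\E_\bz\|\nabla F\|^2\ge\|F^+\|^2 .
\]

Fix an even $k\ge2$. Then $\E_\bz F^k\ge A^{-k}\|P\|^k$. By Proposition \ref{propo:moments}, outside an event of probability $o(1)$, the mass of $\nu$ lies in $[\frac12,2]$ and all reduced $P$ satisfy
\[
\tfrac12\,\E_\bz F^k\le\int P(\sqrt n\,\bx)^k\dd\nu(\bx)\le2M^k .
\]
Thus $(\E_\bz F^k)^{1/k}\le2M$, and in particular $\|P\|\le2AM$.

Let $\bz'$ be an independent copy of $\bz$, and apply inequality (c) to $h(t):=F(\bz\cos t+\bz'\sin t)$. For each $t$, the value $h(t)$ is distributed like $F(\bz)$, and $h'(t)$ is distributed like $\langle\nabla F(\bz),\bz'\rangle$. Let $m_k$ be the $L^k$-norm of a standard normal variable. Taking expectations, we find that
\[
m_k\|F^+\|\le m_k\big(\E_\bz\|\nabla F\|^k\big)^{1/k}\le d\,\big(\E_\bz F^k\big)^{1/k}\le2dM .
\]
By \eqref{eq:triangular}, we get $\|P^+\|\le2dAM/m_k$.

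The first moment in Proposition \ref{propo:moments}, together with $\|P\|\le2AM$, gives $|F_0|\le(1+o_P(1))M$. Hence
\[
|P_0|\le\big(1+o_P(1)+2dA^2/m_k\big)M .
\]
Since $m_k\to\infty$, we can fix $k$ with $2dA^2/m_k\le\varepsilon/2$. The claim then holds with probability at least $1-\theta-o(1)$, and $\theta$ was arbitrary.
\end{proof}

\section{Decomposition into robust eigenvectors}\label{sec:decomp}
We pass from reduced polynomials to arbitrary tensors by dividing by the eigenvector equations. The remainder depends on the eigenvalue through a polynomial of degree at most two. For this reason we use three levels of eigenvalues.

\begin{propo}\label{propo:dual}
Let $\tau>0$ and $E_\infty+\tau<u'<u<E_0$, and put $\cV:=\cV_u\cup\cV_{-u}\cup\cV_{u'}$. For $\cS\in S^d(\R^n)$, let $M(\cS):=\max_{\bv\in\cV}|\langle\cS,\bv^{\otimes d}\rangle|$. For every $\varepsilon>0$, with high probability, all $\cS\in S^d(\R^n)$ have the following properties.
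\begin{enumerate}[(i)]
\item $|\langle\cS,\T\rangle|\le(1+\varepsilon)\dfrac{D}{u\sqrt n}\,M(\cS)$.
\item If $M(\cS)=0$, then $\cS=\bA\circ\T$ with a skew-symmetric matrix $\bA$.
\end{enumerate}
\end{propo}
\begin{proof}
All terms $o_P$ and $O_P$ in this proof are uniform in $\cS$.

\emph{Step 1: reduction.} By orthogonal projection, choose a matrix $\bA$ such that $\cS':=\cS-\bA\circ\T$ satisfies $\Pi_0\cS'\perp\Pi_0(\bA'\circ\T)$ for all matrices $\bA'$. By \eqref{eq:action}, the tensor $\Pi_0\cS'$ is reduced. Write
\begin{equation}\label{eq:Sprime}
\cS'=\sum_{j=d,d-2,\dots}n^{j/2}\Sym\big(P_j\otimes\bI^{\otimes(d-j)/2}\big)
\end{equation}
with traceless $P_j$. The resulting $P\in\mathcal P$ is reduced, because $P_{d-1}=0$. On the unit sphere we have $\langle\cS',\bx^{\otimes d}\rangle=P(\sqrt n\,\bx)$.

Next, write
\[
\tfrac12(\bA+\bA^\top)=n^{-1/2}\alpha\,\bI+n^{1/2}\bA_0+n^{-1/2}\,\T\cdot\bb
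\]
with $\alpha\in\R$, $\bb\in\R^n$ and a reduced matrix $\bA_0$. For $d\ge4$, every traceless symmetric matrix is reduced, so we omit the last term and put $\bb:=\mathbf 0$. For $d=3$, the term $n^{1/2}\bA_0$ is the component orthogonal to $\bI,\T\cdot\be_1,\dots,\T\cdot\be_n$. For $w\in\R$, define the reduced polynomial
\[
P^{(w)}(\by):=P(\by)+w\big(\alpha+\langle\bA_0\by,\by\rangle\big)+w^2\langle\bb,\by\rangle .
\]
Let $\bx$ be an eigenvector with eigenvalue $w\sqrt n$. Then $\langle\bA\bx,\bg(\bx)\rangle=w\sqrt n\langle\bA\bx,\bx\rangle$, and for $d=3$ also $\langle(\T\cdot\bb)\bx,\bx\rangle=w\sqrt n\langle\bb,\bx\rangle$. Consequently,
\begin{equation}\label{eq:reduction}
\langle\cS,\bx^{\otimes d}\rangle=P^{(w)}(\sqrt n\,\bx).
\end{equation}

\emph{Step 2: bounds on the coefficients.} Put $N:=\|P\|+|\alpha|+\|\bA_0\|+\|\bb\|$. Let $w\in\{u,-u,u'\}$. The eigenvalues on $\cV_w$ differ from $w\sqrt n$ by at most $\delta$. So \eqref{eq:reduction} gives
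\[
\max_{\bx\in\cV_w}|P^{(w)}(\sqrt n\,\bx)|\le M':=M(\cS)+Cn\delta N .
\]
By Proposition \ref{propo:flat}, for these three values of $w$,
\[
\|(P^{(w)})^+\|\le o_P(1)M',\qquad|P_0+w\alpha|\le(1+o_P(1))M' .
\]
Quadratic interpolation in $w$ turns the first bound into $\|P^+\|+\|\bA_0\|+\|\bb\|\le o_P(1)M'$. The second bound at $w=\pm u$ gives $|P_0|+u|\alpha|\le(1+o_P(1))M'$. With high probability we thus have $N\le CM'$. Since $n\delta\to0$, this implies $M'\le(1+o(1))M(\cS)$. Altogether,
\begin{equation}\label{eq:coefficients}
\begin{gathered}
N\le CM(\cS),\qquad\|\bA_0\|+\|\bb\|\le o_P(1)M(\cS),\\
u|\alpha|\le(1+o_P(1))M(\cS).
\end{gathered}
\end{equation}
If $M(\cS)=0$, then $N=0$. Hence $\cS'=0$ and $\bA+\bA^\top=0$, which proves (ii).

\emph{Step 3: pairing with $\T$.} Let $G_{ij}:=\langle\T\cdot\be_i,\T\cdot\be_j\rangle$ and $\bG_0:=\bG-\frac Dn\bI$. By \eqref{eq:action}, and since $\bA_0$ is traceless,
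\begin{equation}\label{eq:pairing}
\langle\cS,\T\rangle=n^{-1/2}\alpha\|\T\|^2+\langle\cS',\T\rangle+n^{1/2}\langle\bA_0,\bG_0\rangle+n^{-1/2}\langle\T\cdot\bb,\bG\rangle ,
\end{equation}
where the last term is present only for $d=3$. We estimate the last three terms.

In \eqref{eq:Sprime}, the term $j=d$ is orthogonal to $\T$ because $P_d$ is reduced. Each of the $n^j$ entries of $\tr^{(d-j)/2}\T$ is centred with variance at most $n^{(d-j)/2}$. Therefore
\[
|\langle\cS',\T\rangle|\le\sum_{j\le d-2}n^{j/2}\,O_P\big(n^{(d+j)/4}\big)\|P_j\|=O_P(n^{d-3/2})\|P\| .
\]
By orthogonal invariance, $\E\bG=\frac Dn\bI$. The gradient of $G_{ij}$ with respect to $\T$ has norm at most $\|\T\cdot\be_i\|+\|\T\cdot\be_j\|$, so the Gaussian Poincar\'e inequality gives $\Var G_{ij}\le4D/n$. Hence $\|\bG_0\|=O_P(n^{(d+1)/2})$. As $d\ge3$, it follows that
\[
n^{1/2}|\langle\bA_0,\bG_0\rangle|\le O_P(n^{d-1/2})\|\bA_0\| .
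\]
For $d=3$ we have $\|\tr\T\|=O_P(n)$ and $\|\T\cdot\bb\|^2=\langle\bG\bb,\bb\rangle\le O_P(n^2)\|\bb\|^2$. Thus
\[
n^{-1/2}|\langle\T\cdot\bb,\bG\rangle|\le n^{-1/2}\Big(\frac Dn\|\tr\T\|\,\|\bb\|+\|\T\cdot\bb\|\,\|\bG_0\|\Big)\le O_P(n^{5/2})\|\bb\| .
\]
By \eqref{eq:coefficients}, all three terms are at most $o_P(D/\sqrt n)M(\cS)$. The first term in \eqref{eq:pairing} is at most $(1+o_P(1))DM(\cS)/(u\sqrt n)$ in absolute value. This proves (i).
\end{proof}

The main result follows by duality.

\begin{theo}\label{theo:main}
Let $d\ge3$ and $\varepsilon>0$ be fixed, and let $\T$ be a standard Gaussian tensor in $S^d(\R^n)$. With probability tending to one as $n\to\infty$, the following statements hold.
\begin{enumerate}[(i)]
\item There are $r\le\binom{n+d-1}d$ real, robust eigenvectors $\bv_1,\dots,\bv_r$ of $\T$ and real weights $\lambda_1,\dots,\lambda_r$ such that
\begin{equation}\label{eq:main}
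\T=\sum_{k=1}^r\lambda_k\bv_k^{\otimes d},\qquad
\sum_{k=1}^r|\lambda_k|\le(1+\varepsilon)\frac{\|\T\|^2}{\spn{\T}}\le(1+\varepsilon)\|\T\|_* .
\end{equation}
Their eigenvalues satisfy $|\mu_k|\ge(1-\varepsilon)\spn{\T}$, and $\rho(\varphi'(\bv_k))\le E_\infty/E_0+\varepsilon$.
\item The $d$-th powers of the robust eigenvectors span the critical space of $\T$. In particular, a unit vector $\bx$ is an eigenvector of $\T$ if and only if $\bx^{\otimes d}$ lies in their span.
\item There is also a decomposition satisfying \eqref{eq:main} in which all weights are nonzero and $\bv_1,\dots,\bv_r$ are, up to sign, exactly the robust eigenvectors of $\T$, each listed once.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Let $\varepsilon'>0$, and let $\cV$ be as in Proposition \ref{propo:dual}. The function $M$ is the support function of the convex hull of the finite set $\{\pm\bv^{\otimes d}:\bv\in\cV\}$. By Proposition \ref{propo:dual}(i) and the separation theorem, $\T$ is a linear combination of these tensors with
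\[
\sum_k|\lambda_k|\le(1+\varepsilon')\frac D{u\sqrt n}.
\]
Minimizing the total weight is a linear program. It has an optimal solution whose terms are linearly independent, so we may assume that $r\le D$.

By \eqref{eq:groundstate}, we have $\|\T\|^2/\spn{\T}=(1+o_P(1))D/(E_0\sqrt n)$. Each element of $\cV$ has an eigenvalue of modulus at least $u'\sqrt n-\delta$, and its Jacobian has spectral radius at most $(E_\infty+\tau)/u'+o(1)$. We choose $u'$ and $u$ close to $E_0$, and $\tau$ and $\varepsilon'$ small. This gives all claims in (i). The last inequality in \eqref{eq:main} is \eqref{eq:hoelder}.

(ii) The powers of all eigenvectors lie in the critical space. By Proposition \ref{propo:dual}(ii), a tensor orthogonal to the powers of the elements of $\cV$ is orthogonal to the critical space. So these powers already span it.

(iii) Choose one vector from each pair $\pm\bv$ of robust eigenvectors. Apply Proposition \ref{propo:dual} twice, with disjoint pairs $\{u',u\}$. For large $n$ and each robust $\bv$, one of the two resulting sets $\cV$ contains neither $\bv$ nor $-\bv$. By the proof of (ii), the powers of the elements of this set span a space containing $\bv^{\otimes d}$. Thus each robust eigenvector occurs with a nonzero coefficient in some linear relation among the powers of the robust eigenvectors.

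A generic combination of these finitely many relations has only nonzero coefficients. Add a sufficiently small nonzero multiple of it to the decomposition from (i), taken with $\varepsilon/2$ in place of $\varepsilon$. All weights become nonzero, and \eqref{eq:main} still holds.
\end{proof}

\begin{coro}\label{coro:nuclear}
For fixed $d\ge3$ and $n\to\infty$, a standard Gaussian tensor $\T\in S^d(\R^n)$ satisfies
\[
\|\T\|_*=(1+o_P(1))\frac{\|\T\|^2}{\spn{\T}}=(1+o_P(1))\frac{n^{d-1/2}}{d!\,E_0(d)} .
\]
\end{coro}
\begin{proof}
Combine \eqref{eq:hoelder}, \eqref{eq:groundstate} and Theorem \ref{theo:main}(i).
\end{proof}

\begin{remark}\label{rem:signs}
In \eqref{eq:main} we have $\sum_k\lambda_k\mu_k=\|\T\|^2$ and $|\mu_k|\le\spn{\T}$. So the terms with $\lambda_k\mu_k>0$ have total weight at least $\|\T\|^2/\spn{\T}$. The terms whose weight and eigenvalue have opposite signs therefore carry at most a fraction $\varepsilon$ of the total weight.
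\end{remark}

\begin{remark}
Corollary \ref{coro:nuclear} fails for $d=2$. For Gaussian symmetric matrices, the semicircle law shows that $\|\T\|_*\spn{\T}/\|\T\|^2$ tends to $16/(3\pi)\approx1.70$.
\end{remark}

\section{Conclusion}
For fixed order $d\ge3$ and large dimension, most symmetric tensors in the sense of Gaussian measure share the central property of odeco and regular simplex tensors: they are generated by their robust eigenvectors. The decomposition can be chosen with asymptotically minimal total weight, and the robust eigenvectors determine all other real eigenvectors through a linear condition on their powers.

Several questions remain. We do not know whether every weight can be given the sign of its eigenvalue, since Remark \ref{rem:signs} shows this only for most of the total weight. The proof gives no explicit dimension from which the theorem applies, and it uses the Gaussian distribution throughout. Finally, robustness is a local property. The theorem says nothing about the probability that a randomly started power iteration reaches one of the generators in part (i), and it would be interesting to know how much of a typical tensor can be reconstructed from eigenvectors that can be found efficiently.

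\end{document}
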